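\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{fact}{Fact}
\newtheorem{claim}{Claim}
\DeclareMathOperator{\po}{po}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The Most Likely Pareto Improvement under Uncertain Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that $n\ge 3$ agents with uncertain strict preferences are assigned one each of $n$ items. The assignment may fail to be Pareto optimal in every realization, although no fixed alternative is likely to Pareto dominate it. How unlikely can the best alternative be? We answer this question exactly. If the agents' preferences are independent and no alternative dominates with probability more than $\theta<1$, then the assignment is Pareto optimal with probability at least $((1+\theta)^n-2^n\theta)/(1-\theta)$. This bound is attained whenever it is nonnegative. Hence, under independence, an assignment that is never Pareto optimal is dominated by some fixed alternative with probability at least $\theta_n\sim 2^{-n}$, and the constant $\theta_n$ cannot be increased. We also find the exact constant for correlated preferences, and for independent preferences with at most $k$ uncertain agents. For independent agents with a fixed number of possible lists each, we find its exponential rate. With two lists, the rate is given by the golden ratio.
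\end{abstract}

\begin{keyword}
Assignment problem, Pareto optimality, uncertain preferences, trading cycles, determinant inequalities.
\end{keyword}

\maketitle

\section{Introduction}

The usual reason to reject an outcome that is not Pareto optimal (PO) is that one can name a better outcome to which nobody objects. Under uncertain preferences, this reason needs another look. A planner may be sure that an improvement exists without knowing which one it is. We study this issue in the assignment problem, where each of $n$ agents receives one of $n$ items. For an assignment $p$, we compare two quantities:
\begin{itemize}
\item $\po(p)$, the probability that $p$ is PO;
\item $\dom(p)$, the largest probability with which one fixed assignment Pareto dominates $p$.
\end{itemize}

Our starting point is the work of Aziz, de Haan and Rastegari~\cite{AHR}, who considered two ways of specifying the uncertainty.
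\begin{itemize}
\item \textbf{Lottery Model}: every agent draws a linear order from his own distribution, independently of the others.
\item \textbf{Joint Probability Model}: the whole profile is drawn from one distribution, so the agents may be correlated.
\end{itemize}
They proved that {\sc PO-Probability}, the problem of computing $\po(p)$, is \#P-complete in the lottery model. For independent models, they also gave two efficient tests that search for a single trading cycle \cite[Theorems~3 and~4]{AHR}. One decides whether $\dom(p)=0$, which is equivalent to $\po(p)=1$. The other decides whether $\dom(p)=1$. Its proof in the 2016 preprint also announces it as a test for $\po(p)=0$. The theorem is correct as stated, but these last two conditions differ already for three agents (Example~\ref{ex:three}). Later work treats further uncertainty models~\cite{ABHRa,ABHRb} and envy-freeness~\cite{AIL}.

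We ask how far the approach through a single cycle can be taken.
\begin{itemize}
\item If $\dom(p)$ is small but not zero, how large must $\po(p)$ be?
\item If $\po(p)=0$, how large must $\dom(p)$ be?
\end{itemize}
A union bound over all trading cycles answers both questions with a loss of order $(n-1)!$. We know of no better bound in the literature.

The second question is a weighted relative of the Caccetta--H\"aggkvist problem~\cite{CH}, which asks for a short cycle in a digraph with large out-degrees. Here the edges carry probabilities, and we seek a cycle on which their product is large. Our main examples put geometric weights on the circulant digraphs familiar from that problem~\cite{BCW}. On the algebraic side, the closest work we know is Ostrowski's study of nearly triangular matrices~\cite{Ost}, which we discuss after Theorem~\ref{thm:matrix}.

\paragraph{Results}
Throughout, $n\ge3$. For $\ell\ge2$, let $x_\ell\in(\frac12,1)$ be the positive root of $x+x^2+\dots+x^\ell=1$, and put
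\[
\theta_n=(x_{n-1})^n,\qquad D_n(\theta)=\frac{(1+\theta)^n-2^n\theta}{1-\theta}.
\]
Our main result (Theorem~\ref{thm:main}) is that, for independent preferences and $0\le\theta\le\theta_n$,
\[
\dom(p)\le\theta\quad\Longrightarrow\quad \po(p)\ge D_n(\theta).
\]
For every $n$ and every such $\theta$, we construct a lottery instance that attains equality. Since $D_n$ first vanishes at $\theta_n\sim2^{-n}$, this settles both questions for independent preferences. In the joint probability model, by contrast, the union bound is tight.

We then answer the second question under the two restrictions of the lottery model that appear in~\cite{AHR}: few uncertain agents, and few lists per agent. The first answer is exact. The second is tight up to a term $O(\sqrt n)$ in the exponent. Table~\ref{tab} collects the answers. As a by-product, {\sc PO-Probability} in the lottery model is in P if every agent always ranks his assigned item first or second, and it is \#P-hard once third place is allowed.

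\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
\textbf{Model} & \textbf{Least value of $\dom(p)$} & \textbf{Theorem}\\
\midrule
Joint probability & exactly $1/c_n\sim 1/(e\,(n-1)!)$ & \ref{thm:joint}\\
Lottery & exactly $\theta_n\sim 2^{-n}$ & \ref{thm:main}\\
Lottery, $\le k$ uncertain agents & exactly $\theta_{n,k}\sim\prod_{i=1}^k(1+z_i)^{-1}$ & \ref{thm:k}\\
Lottery, $\le\ell$ lists each ($\ell\ge 2$ fixed) & $x_\ell^{\,n+O(\sqrt n)}$ & \ref{thm:ell}\\
\bottomrule
\end{tabular}
\caption{The best guarantee for a fixed improvement when $\po(p)=0$. The integers $z_1,\dots,z_k$ sum to $n$ and differ by at most one. The number $1/x_2$ is the golden ratio.}
\label{tab}
\end{table}

\section{Preliminaries}

The agents are $N=\{1,\dots,n\}$ and the items are $o_1,\dots,o_n$. An \emph{assignment} is a bijection from agents to items. We fix an assignment $p$ and name the items so that $p(i)=o_i$. Each agent $i$ has a random linear order $\succ_i$ over the items, also called his \emph{list}. He is \emph{uncertain} if at least two lists have positive probability. Preferences are \emph{independent} if $\succ_1,\dots,\succ_n$ are mutually independent. Probabilities are real numbers, except in statements about computation, where they are rational.

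An assignment $q\ne p$ \emph{Pareto dominates} $p$ if $q(i)\succ_i p(i)$ whenever $q(i)\neq p(i)$. The assignment $p$ is PO if there is no such $q$. The \emph{envy graph} has vertex set $N$ and an edge $i\to j$ whenever $o_j\succ_i o_i$. The \emph{envy matrix} $A$ has entries $A_{ij}=\Pr[o_j\succ_i o_i]$, so its diagonal is zero.

Let $M$ be a nonnegative square matrix. A \emph{cycle} is a cyclic sequence $C=(i_1,\dots,i_r)$ of $r\ge1$ distinct indices. Its \emph{weight} is
\[
w_M(C)=M_{i_1i_2}M_{i_2i_3}\cdots M_{i_ri_1}.
\]
Weights of paths and walks are defined as products in the same way. We write $\mu(M)$ for the largest weight of a cycle, and $M_S$ for the principal submatrix on a set $S$ of indices.

\begin{fact}[Folklore]\label{fact:cycle}
The assignment $p$ is PO exactly when the envy graph is acyclic. Moreover, $\dom(p)$ is the largest probability with which a fixed cycle is contained in the envy graph. For independent preferences, $\dom(p)=\mu(A)$.
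\end{fact}

Indeed, any $q\ne p$ arises from $p$ by trading along disjoint cycles, and it dominates $p$ exactly when all these cycles lie in the envy graph. The edges of one cycle depend on different agents. Thus, in the lottery model, a most likely improvement can be found in polynomial time by a shortest-cycle computation.

Our extremal instances have a common form. Let $M$ be a nonnegative $n\times n$ matrix with zero diagonal and row sums at most one. In the lottery instance $L(M)$, agent $i$ ranks $o_j$ first and $o_i$ second with probability $M_{ij}$. With the remaining probability he ranks $o_i$ first. The other items follow in a fixed order. The envy matrix of $L(M)$ is $M$. If $M$ is \emph{stochastic}, meaning that all row sums equal one, then every agent always envies somebody, and so $\po(p)=0$.

\begin{example}\label{ex:three}
Let $x=(\sqrt5-1)/2$, so that $x+x^2=1$. Agents $1,2,3$ hold items $a,b,c$, respectively, and have the following lists.
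\begin{align*}
1:&\quad b,a,c\ \ (x)\qquad c,a,b\ \ (x^2)\\
2:&\quad c,b,a\ \ (x)\qquad a,b,c\ \ (x^2)\\
3:&\quad a,c,b\ \ (x)\qquad b,c,a\ \ (x^2)
\end{align*}
The assignment is never PO. Each swap is an improvement with probability $x^3$, and the two rotations are improvements with probabilities $x^3$ and $x^6$. Hence $\dom(p)=\sqrt5-2\approx0.236$. We will see that this is the least possible value for three independent agents when $\po(p)=0$.
\end{example}

Finally, we record two identities:
\begin{gather}
(1-x)(1-x-x^2-\dots-x^{n-1})=1-2x+x^n,\label{eq:geo}\\
D_n(\theta)=1-\sum_{r=2}^n\binom nr(\theta+\theta^2+\dots+\theta^{r-1}).\label{eq:D}
\end{gather}
The second follows from $(1+\theta)^n-2^n\theta=\sum_{r=0}^n\binom nr(\theta^r-\theta)$. The first gives $1+\theta_n=2x_{n-1}$, and therefore $(1+\theta_n)^n=2^n\theta_n$. So $D_n$ decreases strictly from $1$ to $0$ on $[0,\theta_n]$. Since $\theta_n\le x_2^n$, we also get $2^n\theta_n\to1$.

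\section{Joint Probability Model}

We start with correlated preferences, which serve as a benchmark. Let $c_n=\sum_{r=2}^n\binom nr(r-1)!\sim e\,(n-1)!$ be the number of cycles of length at least two on $N$.

\begin{theorem}\label{thm:joint}
In the joint probability model, $\dom(p)\le\theta$ implies $\po(p)\ge1-c_n\theta$. For every $\theta\in[0,1/c_n]$, there is an instance in which both inequalities are equalities.
\end{theorem}
\begin{proof}
The implication follows from Fact~\ref{fact:cycle} and the union bound. For equality, take for each of the $c_n$ cycles a profile whose envy graph has exactly the edges of that cycle, and give it probability $\theta$. Put the remaining probability on a profile without envy.
\end{proof}

\section{Independent Uncertainty Models}

The lower bounds in this section use only independence, and hold however the distributions are represented. We first bound $\po(p)$ by a determinant, and then bound the determinant in terms of the heaviest cycle.

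The first step is Shearer's form of the local lemma~\cite{She,SS}, with one bad event for each cycle. Its case of equality is a form of the matrix-tree theorem. The connection between the two is known from the analysis of cycle popping~\cite{GJL}. We include the short proof.

\begin{theorem}\label{thm:det}
Suppose that preferences are independent.
\begin{enumerate}
\item[(i)] If $\det(I-A_S)>0$ for every nonempty $S\subseteq N$, then $\po(p)\ge\det(I-A)$.
\item[(ii)] If every agent always ranks his assigned item first or second, then $\po(p)=\det(I-A)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $F(S)$ be the probability that the envy graph restricted to $S$ is acyclic, and let $\Delta(S)=\det(I-A_S)$. We set $F(\emptyset)=\Delta(\emptyset)=1$. The Leibniz formula gives
\begin{equation}\label{eq:leibniz}
\Delta(S)=\sum_{\mathcal C}\ \prod_{C\in\mathcal C}\bigl(-w_A(C)\bigr),
\end{equation}
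where $\mathcal C$ ranges over the families of pairwise disjoint cycles in $S$.

(i) Let $v\in S$. With both sums taken over the cycles $C$ in $S$ through $v$, we have
\begin{align*}
\Delta(S)&=\Delta(S-v)-\sum_C w_A(C)\,\Delta(S\setminus C),\\
F(S)&\ge F(S-v)-\sum_C w_A(C)\,F(S\setminus C).
\end{align*}
The first line follows from~\eqref{eq:leibniz}. For the second, suppose that the envy graph is acyclic on $S-v$ but not on $S$. Then it contains some cycle $C$ through $v$ and is acyclic on $S\setminus C$. For fixed $C$, these two events depend on disjoint sets of agents.

Put $\rho=F/\Delta$. We show by induction on $|S|$ that $\rho(S)\ge \rho(S-v)$ for all $v\in S$. Since $S\setminus C\subseteq S-v$, the induction hypothesis gives $F(S\setminus C)\le \rho(S-v)\Delta(S\setminus C)$. The two displayed lines then give $F(S)\ge \rho(S-v)\Delta(S)$, as required. Hence $\rho(N)\ge \rho(\emptyset)=1$.

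(ii) All out-degrees in the envy graph are at most one, so its cycles are pairwise disjoint. Inclusion--exclusion over the events that the individual cycles are present therefore gives exactly the right side of~\eqref{eq:leibniz} for $S=N$.
\end{proof}

The next inequality is the main technical step. Recall that diagonal entries count as cycles of length one. We allow unequal $s_i$ for later use in Theorem~\ref{thm:k}.

\begin{theorem}\label{thm:matrix}
Let $0<\theta<1$, and let $B$ be a nonnegative $m\times m$ matrix with $\mu(B)\le\theta$. Let $s_1,\dots,s_m\ge0$ satisfy $\theta\prod_i(1+s_i)<1$, and put $Y=\diag(s_1,\dots,s_m)/(1-\theta)$. Then
\[
\det(I-YB)\ \ge\ \frac{1-\theta\prod_{i=1}^m(1+s_i)}{1-\theta}\ >\ 0.
\]
\end{theorem}
\begin{proof}
We use Gaussian elimination. Eliminating an index may increase every entry on a long cycle. The following claim shows that, after one rescaling, the total effect is bounded independently of the length of the cycle.

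\begin{claim}\label{cl:elim}
Let $m\ge2$ and $z\ge0$, and let $v$ be an index. Define
\[
B'_{ij}=\frac{B_{ij}+zB_{iv}B_{vj}}{1+z\theta}\qquad(i,j\ne v).
\]
Then $\mu(B')\le\theta(1+z)/(1+z\theta)$.
\end{claim}
\begin{proof}
We use only that $\mu(B)\le\theta<1$. We may assume that all entries of $B$ are positive. Otherwise, add $\varepsilon$ to each entry, replace $\theta$ by the maximum of $\theta$ and the new value of $\mu(B)$, and let $\varepsilon\to0$.

For $i\ne v$, let $h(i)$ be the largest weight of a path from $v$ to $i$. Deleting a cycle from a walk increases its weight, so no walk from $v$ to $i$ has weight above $h(i)$. Hence, for all $i,j\ne v$,
\[
B_{vj}\le h(j),\qquad h(i)B_{ij}\le h(j),\qquad h(i)B_{iv}\le\theta.
\]
The last inequality holds because its left side is the weight of a cycle. Put $b_{ij}=h(i)B_{ij}/h(j)\in(0,1]$ and $\psi(b)=(b+z\theta)/(1+z\theta)$. Then
\[
\frac{h(i)}{h(j)}\,B'_{ij}\le\psi(b_{ij}).
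\]
The function $\psi$ is increasing, and for $a,b\in[0,1]$ it satisfies
\[
\psi(ab)-\psi(a)\psi(b)=\frac{z\theta(1-a)(1-b)}{(1+z\theta)^2}\ge0.
\]
Along any cycle $C$ that avoids $v$, the factors $h(i)/h(j)$ cancel. Therefore
\[
w_{B'}(C)\le\prod_{(i,j)\in C}\psi(b_{ij})\le\psi\Bigl(\prod_{(i,j)\in C}b_{ij}\Bigr)=\psi\bigl(w_B(C)\bigr)\le\psi(\theta),
\]
which is the claimed bound.
\end{proof}

We now prove the theorem by induction on $m$. For $m=1$, it follows from $B_{11}\le\theta$.

Let $m\ge2$ and $v=m$. By induction, the principal minor of $I-YB$ that omits $v$ is positive. So raising $B_{vv}$ to $\theta$ does not increase the determinant, and it preserves $\mu(B)\le\theta$. We may thus assume that $B_{vv}=\theta$.

Put $y=s_m/(1-\theta)$ and $\theta'=\theta(1+s_m)<1$. The $(v,v)$ entry of $I-YB$ is
\[
\pi=1-y\theta=\frac{1-\theta'}{1-\theta}>0.
\]
Put $z=y/\pi$, so that $1+z\theta=1/\pi$. The Schur complement of the $(v,v)$ entry has entries $I_{ij}-Y_{ii}(B_{ij}+zB_{iv}B_{vj})$. It therefore equals $I-Y'B'$, where $B'$ is as in Claim~\ref{cl:elim} and
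\[
Y'=\frac{\diag(s_1,\dots,s_{m-1})}{(1-\theta)\pi}=\frac{\diag(s_1,\dots,s_{m-1})}{1-\theta'}.
\]
The claim gives $\mu(B')\le\theta(1+z)\pi=\theta(\pi+y)=\theta'$. The induction hypothesis applies to $B'$ and $\theta'$, and yields
\[
\det(I-YB)=\pi\det(I-Y'B')\ge\pi\,\frac{1-\theta'\prod_{i<m}(1+s_i)}{1-\theta'}.
\]
The right side is the bound in the theorem.
\end{proof}

Ostrowski~\cite{Ost} obtained determinant bounds of this kind from one bound on the entries above the diagonal and another on the entries below it. Bounds of $1$ and $\theta$, respectively, force every cycle of length at least two to have weight at most $\theta$. The converse fails, even after reordering the indices and applying a diagonal similarity. For instance, if all off-diagonal entries of a $3\times3$ matrix equal $\sqrt\theta$, then both $3$-cycles have weight $\theta^{3/2}$, whereas the entrywise bounds force one of them to have weight at most $\theta^2$. Rescaling by heaviest paths is a standard device in the study of cyclic products; see Fiedler and Pt\'ak~\cite{FP} for that subject.

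We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $0\le\theta\le\theta_n$. If preferences are independent and $\dom(p)\le\theta$, then $\po(p)\ge D_n(\theta)$. There is a lottery instance with $\dom(p)=\theta$ and $\po(p)=D_n(\theta)$.
\end{theorem}
\begin{proof}
The lower bound is immediate for $\theta=0$ and for $\theta=\theta_n$, so let $0<\theta<\theta_n$. Take a nonempty set $S$ of $m$ agents, and put
\[
B=A_S+\theta I,\qquad s_1=\dots=s_m=\frac{1-\theta}{1+\theta}.
\]
By Fact~\ref{fact:cycle}, $\mu(B)\le\theta$. Since $D_n(\theta)>0$, we have
\[
\theta\prod_i(1+s_i)=\theta\Bigl(\frac2{1+\theta}\Bigr)^m\le\theta\Bigl(\frac2{1+\theta}\Bigr)^n<1.
\]
In Theorem~\ref{thm:matrix} we now have $I-YB=(I-A_S)/(1+\theta)$, and we obtain
\[
\det(I-A_S)\ge\frac{(1+\theta)^m-2^m\theta}{1-\theta}>0.
\]
Theorem~\ref{thm:det}(i) gives $\po(p)\ge\det(I-A)\ge D_n(\theta)$.

For the instance, let $x=\theta^{1/n}\le x_{n-1}$. With indices modulo $n$, define $M_{ii}=0$ and
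\[
M_{i,i+j}=x^j\qquad(1\le j\le n-1).
\]
The row sums are at most one, so $L(M)$ is defined. The jumps $j$ along any cycle add up to a positive multiple of $n$, and they add up to exactly $n$ for the cycle $(1,2,\dots,n)$. Hence $\dom(p)=x^n=\theta$. As $M$ is circulant, its eigenvalues are $\sum_{j=1}^{n-1}(x\omega)^j$, where $\omega$ ranges over the $n$th roots of unity. By Theorem~\ref{thm:det}(ii) and~\eqref{eq:geo},
\[
\po(p)=\det(I-M)=\prod_{\omega^n=1}\frac{1+\theta-2x\omega}{1-x\omega}=\frac{(1+\theta)^n-2^n\theta}{1-\theta}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:ratio}
For independent preferences,
\[
\theta_n\bigl(1-\po(p)\bigr)\le\dom(p)\le1-\po(p).
\]
The constant $\theta_n$ cannot be increased, even for lottery instances with $\po(p)=0$.
\end{corollary}
\begin{proof}
The upper bound is clear, and so is the lower bound when $\dom(p)\ge\theta_n$. By~\eqref{eq:D}, the function $1-D_n$ is convex on $[0,\theta_n]$, with values $0$ and $1$ at the endpoints. So for $\theta=\dom(p)<\theta_n$ we get $1-\po(p)\le1-D_n(\theta)\le\theta/\theta_n$. The instance of Theorem~\ref{thm:main} with $\theta=\theta_n$ shows tightness.
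\end{proof}

In this last instance an improvement always exists. Yet a shortlist of alternatives that contains an improvement with probability at least $\frac12$ must have at least $1/(2\theta_n)\sim2^{n-1}$ members.

\section{Lottery Model}

In the tight instance for Corollary~\ref{cor:ratio}, every agent is uncertain and has $n-1$ lists. We now determine how the guarantee for $\po(p)=0$ improves when either feature is restricted. We rely on the following observation, which comes from the algorithm of Aziz, de Haan and Rastegari for deciding whether $\po(p)>0$ \cite[Theorem~5]{AHR}.

\begin{fact}\label{fact:stuck}
In the lottery model, suppose that $\po(p)=0$. Then there is a stochastic matrix $T$, indexed by a nonempty set $S\subseteq N$, with zero diagonal and $\mu(T)\le\dom(p)$. The number of nonzero entries in row $i$ is at most the number of lists of agent $i$.
\end{fact}
\begin{proof}
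Start with $S=N$. While some $i\in S$ has a possible list in which $o_i$ is the best of the items held by $S$, select that list and remove $i$ from $S$. If all agents are removed, the selected profile has positive probability. In it, agents envy only agents removed earlier, so $p$ is PO, a contradiction. Hence the process stops at a nonempty set $S$. For $i,j\in S$, let $T_{ij}$ be the probability that $o_j$ is the best item for $i$ among those held by $S$. Then $T_{ii}=0$ and $T_{ij}\le A_{ij}$, and the remaining properties are immediate.
\end{proof}

We begin with the number $k$ of uncertain agents, where $1\le k\le n$. Let $z_1,\dots,z_k$ be integers that sum to $n$ and differ by at most one, and define
\[
f(\theta)=\theta\prod_{i=1}^k\Bigl(1+z_i\,\frac{1-\theta}{1+\theta}\Bigr).
\]
We have $f(0)=0$, $f(1)=1$ and $f'(1)=1-n/2<0$. So the equation $f(\theta)=1$ has a solution in $(0,1)$. Let $\theta_{n,k}$ be the smallest one. For example, $\theta_{n,1}=1/(n-1)$ and $\theta_{n,n}=\theta_n$.

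\begin{theorem}\label{thm:k}
In the lottery model with at most $k$ uncertain agents, $\po(p)=0$ implies $\dom(p)\ge\theta_{n,k}$, and equality is attained by some such instance. Uniformly in $k$, we have $\theta_{n,k}=(1+O(1/n))\prod_i(1+z_i)^{-1}$.
\end{theorem}
\begin{proof}
Suppose that $\po(p)=0$ and $\dom(p)\le\theta$ for some $0<\theta<\theta_{n,k}$. Then $f(\theta)<1$. Take $S$ and $T$ from Fact~\ref{fact:stuck}, and let $U$ be the set of uncertain agents in $S$. Every agent in $S\setminus U$ has a single outgoing edge in $T$, of weight one. These edges form no cycle, because $\mu(T)<1$. Following them from any agent therefore leads to $U$. For $u\in U$, let $S_u$ consist of $u$ and the agents of $S\setminus U$ that are led to $u$. The sets $S_u$ partition $S$. For $u,v\in U$, define
\[
n_u=|S_u|,\qquad Q_{uv}=\sum_{j\in S_v}T_{uj},\qquad B_{uv}=\frac{Q_{uv}+\theta I_{uv}}{n_v}.
\]
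The matrix $Q$ is stochastic.

\begin{claim}
$\mu(B)\le\theta$.
\end{claim}
\begin{proof}
For $j\in S_u\setminus\{u\}$, the edge $u\to j$ and the path from $j$ to $u$ form a cycle of weight $T_{uj}$. Hence $Q_{uu}\le(n_u-1)\theta$, and so $B_{uu}\le\theta$.

Now take a cycle of $B$ of length at least two. For each of its edges $u\to v$, some $j\in S_v$ has $T_{uj}\ge B_{uv}$. Replace the edge by $u\to j$, followed by the path of weight one from $j$ to $v$. As the sets $S_v$ are disjoint, the result is a cycle of $T$, and its weight is no smaller.
\end{proof}

Put $s=(1-\theta)/(1+\theta)$ and $s_u=sn_u$. There are at most $k$ integers $n_u$, and their sum is at most $n$. Since $t\mapsto\log(1+st)$ is increasing and concave and vanishes at zero, we have $\theta\prod_u(1+s_u)\le f(\theta)<1$. Theorem~\ref{thm:matrix} gives $\det(I-YB)>0$ for $Y=\diag(n_u)/(1+\theta)$. But $BY=(Q+\theta I)/(1+\theta)$ is stochastic, so $\det(I-YB)=\det(I-BY)=0$. This contradiction proves the lower bound.

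\medskip
For the instance, let $\theta=\theta_{n,k}$ and $s=(1-\theta)/(1+\theta)$, and put $h_i=\prod_{j\le i}(1+sz_j)^{-1}$. Then
\[
h_0=1,\qquad h_k=\theta,\qquad z_jh_j=(h_{j-1}-h_j)/s.
\]
Split the agents into groups of sizes $z_1,\dots,z_k$, each with one leader. Define a matrix $M$ by the following edges.
\begin{itemize}
\item Every agent who is not a leader has one edge, of weight $1$, to his leader.
\item The leader of group $i$ has an edge to every other agent. If that agent is in group $j$, the weight is $h_j/h_i$ for $j>i$, and $\theta h_j/h_i$ for $j\le i$.
\end{itemize}
The row of the leader of group $i$ has sum
\[
\frac1{h_i}\Bigl(\sum_{j>i}z_jh_j+\theta\sum_{j\le i}z_jh_j\Bigr)-\theta
=\frac{(h_i-\theta)+\theta(1-h_i)}{sh_i}-\theta=1.
\]
So $M$ is stochastic. In $L(M)$ we have $\po(p)=0$, and only leaders can be uncertain. Along any cycle the ratios $h_j/h_i$ cancel, and at least one edge out of a leader has $j\le i$. Hence $\dom(p)\le\theta$, and equality follows from the lower bound.

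\medskip
Finally, let $\Pi=\prod_i(1+z_i)$. Then $\Pi\ge n+\frac12\sum_iz_i(n-z_i)\ge nk/2$. For $\theta\in[0,1]$ and $s=(1-\theta)/(1+\theta)$, we have $s(1+z_i)\le1+sz_i\le1+z_i$ and $s^k\ge1-2k\theta$. Thus
\[
\theta(1-2k\theta)\Pi\le f(\theta)\le\theta\Pi.
\]
For $n\ge16$ this gives $f(2/\Pi)\ge1$, so that $\theta_{n,k}\le2/\Pi$. Substituting $\theta=\theta_{n,k}$ now gives $1\le\theta_{n,k}\Pi\le(1-8/n)^{-1}$.
\end{proof}

Next we bound the number of lists. We use the following additive approximation to the Caccetta--H\"aggkvist conjecture. It was first proved, with a larger constant, by Chv\'atal and Szemer\'edi~\cite{CS}.

\begin{fact}[Shen~\cite{Shen}]\label{fact:shen}
A digraph on $m$ vertices, without loops or parallel edges, in which every out-degree is at least $r\ge1$ has a directed cycle with at most $\lceil m/r\rceil+73$ edges.
\end{fact}

\begin{theorem}\label{thm:ell}
Fix $\ell\ge2$, and consider the lottery model with at most $\ell$ lists per agent. If $\po(p)=0$, then $\dom(p)\ge x_\ell^{\,n+O(\sqrt n)}$, where the implied constant depends only on $\ell$. For every $n>\ell$, there is such an instance with $\po(p)=0$ and $\dom(p)=x_\ell^{\,n}$.
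\end{theorem}
\begin{proof}
Write $x=x_\ell$. For the instance, take $L(M)$ with $M_{i,i+j}=x^j$ for $1\le j\le\ell$ and all other entries zero, with indices modulo $n$. This matrix is stochastic, and $\mu(M)=x^n$ as in the proof of Theorem~\ref{thm:main}.

For the lower bound, take $T$ from Fact~\ref{fact:stuck}. Regard each positive entry $T_{uv}=x^{\lambda}$ as an edge $u\to v$ of \emph{cost} $\lambda\ge0$. Let $g$ be the least total cost of a cycle, so that $\dom(p)\ge x^g$. Every closed walk with at least one edge costs at least $g$. We must show that $g\le n+O(\sqrt n)$.

For $R\ge0$, let $\Gamma(u,R)$ be the set of vertices that can be reached from $u$ at cost at most $R$. It includes $u$.

\begin{claim}\label{cl:ball}
If $0\le R<g/\ell$, then $|\Gamma(u,R)|>R-\ell+1$ for every vertex $u$.
\end{claim}
\begin{proof}
We use strong induction on $b=|\Gamma(u,R)|\ge1$, for all $u$ and $R$ at once. Let $v_1,\dots,v_d$ be the out-neighbours of $u$, where $d\le\ell$. Let $\lambda_j$ be the cost of $u\to v_j$, and put $R_j=R-\lambda_j$. Number the neighbours so that $R_j\ge0$ exactly for $j\le t$.

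On $v_1,\dots,v_t$, draw an arrow from $v_j$ to $v_i\ne v_j$ when $v_i\in\Gamma(v_j,R_j)$. A cycle of arrows would give a closed walk of cost at most $\ell R<g$. So we may renumber these vertices so that $v_i\notin\Gamma(v_j,R_j)$ whenever $i<j\le t$. Also $u\notin\Gamma(v_j,R_j)$, since otherwise there would be a closed walk of cost at most $R$. Hence, for $j\le t$,
\[
\Gamma(v_j,R_j)\subseteq\Gamma(u,R)\setminus\{u,v_1,\dots,v_{j-1}\}.
\]
The set on the right has $b-j$ elements. By induction,
\[
R_j<b-j+\ell-1.
\]
This inequality also holds for $t<j\le d$, because then $R_j<0$ while the right side is nonnegative. With $\alpha=R-b-\ell+1$, we thus have $\lambda_j>\alpha+j$ for all $j$. As $T$ is stochastic,
\[
1=\sum_{j=1}^dx^{\lambda_j}<x^\alpha\sum_{j=1}^\ell x^j=x^\alpha.
\]
Therefore $\alpha<0$, which is the claim.
\end{proof}

Let $r=\lceil\sqrt n\,\rceil$ and $R=r+\ell$. If $g\le\ell R$, we are done. Otherwise, form the digraph in which each vertex $u$ points to all other vertices of $\Gamma(u,R)$. By Claim~\ref{cl:ball}, all its out-degrees are at least $r$. By Fact~\ref{fact:shen}, it has a cycle with at most $n/r+74$ edges. Each of these edges stands for a path of cost at most $R$, so
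\[
g\le(r+\ell)(n/r+74)=n+O(\sqrt n).\qedhere
\]
\end{proof}

We finish with the computational consequence of Theorem~\ref{thm:det}. It shows how far the hardness of {\sc PO-Probability} extends in terms of the ranks of the assigned items.

\begin{theorem}\label{thm:rank}
In the lottery model, {\sc PO-Probability} is solvable in polynomial time if every agent always ranks his assigned item first or second. It is \#P-hard if every agent always ranks it among the first three, even with at most two lists per agent.
\end{theorem}
\begin{proof}
In the first case, $\po(p)=\det(I-A)$ by Theorem~\ref{thm:det}(ii).

For the second, we add chains of certain agents to the reduction in \cite[Theorem~8]{AHR}. Counting the satisfying truth assignments of a monotone 2CNF formula is \#P-complete~\cite{Val}. Take such a formula with $m$ variables, each occurring in some clause. For a variable $i$ that shares clauses with $j_1,\dots,j_d$, create agents $i,(i,1),\dots,(i,d)$, each holding one item. Agent $(i,t)$ is certain. He envies exactly agent $j_t$ and, if $t<d$, agent $(i,t+1)$. With probability $\frac12$, agent $i$ envies nobody, and we call variable $i$ true. Otherwise he envies only $(i,1)$, and we call it false.

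Nobody envies more than two agents. The envy graph has a cycle exactly when both variables of some clause are false. Hence $2^m\po(p)$ is the number of satisfying truth assignments.
\end{proof}

\section{Conclusions}

We have determined how much the most likely trading cycle can reveal about the probability of Pareto optimality. For independent preferences, it captures at least a fraction $\theta_n\sim2^{-n}$ of the probability that an improvement exists, and in the worst case no more. For correlated preferences the fraction is $1/c_n$. Thus independence reduces the loss from factorial to exponential, and an exponential loss remains with only two lists per agent.

Several questions are left open. We do not know whether the term $O(\sqrt n)$ in Theorem~\ref{thm:ell} can be removed. Theorem~\ref{thm:main} shows that the circulant instance is exactly optimal when $\ell=n-1$. For $k<n$ uncertain agents we have found only the threshold for $\po(p)=0$, and the full trade-off remains to be determined. It would also be interesting to know whether, for independent preferences with $\po(p)=0$, there is always a shortlist of $2^{n+o(n)}$ alternatives that contains an improvement with high probability.

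\end{document}
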